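\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\He}{\mathrm{He}}

\title{The mutual information of a stochastic binary channel:\\
sharp limits on the small load expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mutual information (MI) per input unit of a perceptron with $N$
Gaussian inputs, $\alpha N$ stochastic binary outputs and Gaussian couplings,
for $N\to\infty$ and a bounded correlation spectrum. Turiel, Korutcheva and
Parga proposed to obtain it by summing its expansion in $\alpha$. We determine
how far this can be taken, for every symmetric transfer function whose linear
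coefficient $k$ is not zero. The coefficients of the expansion grow like
$n!/A^n$, with an explicit $A$. The best accuracy maintained by a block of
consecutive truncations is $\exp[-(A+o(1))/\alpha]$ as $\alpha\to0$. Our main
result is the bound
\[
A<\frac{\Gamma(1/4)^8}{128\,\pi^2}\;\frac1{k^4\tau_2},
\]
where $\tau_2$ is the second moment of the normalized spectrum. The constant is
the best possible: it is approached by very noisy sigmoids built from the
elliptic modular function. We also show that the MI has no phase transition of
finite order three or higher, and that for a Baire-generic nondecreasing
transfer function it is analytic at no value of $\alpha$.
\end{abstract}

\section{Introduction}

This work concerns the information that $P$ binary stochastic neurons carry
about $N$ Gaussian inputs, when $N$ is large and the load $\alpha=P/N$ is fixed.
The noiseless channel was solved with the replica technique in \cite{NP}.
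Turiel, Korutcheva and Parga \cite{TKP} found the replica symmetric (RS)
solution for a general transfer function, and tested it against a resummed
expansion in powers of $\alpha$. The two disagree at third order. They
concluded that the expansion gives the exact MI within a radius of convergence
of order one, and that a phase transition follows, with a singular third
derivative.

The disagreement has since been settled in favour of the RS solution
\cite{BKMMZ,MLKZ}. This does not tell us whether the programme of \cite{TKP}
can be repaired. One could correct the coefficients and sum the new series,
perhaps for a better behaved transfer function. Our purpose is to find the
limits of that programme. We consider symmetric transfer functions with a
nonzero linear coefficient $k$, and bounded correlation spectra.

We first compute the large order behaviour of the true coefficients, which is
factorial, and the best accuracy that consecutive truncations can maintain
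(Theorems~\ref{th:large} and \ref{th:trunc}). We then prove a lower bound on the
rate of divergence that holds for all these channels, and construct sigmoids
showing that its constant cannot be improved (Theorem~\ref{th:sharp}). Finally
we exclude transitions of third or any higher finite order, and show that the MI
of a generic nondecreasing transfer function is nowhere analytic
(Theorem~\ref{th:nowhere}).

The closest earlier work deals with a scalar variable observed in Gaussian
noise. Guo, Wu, Shamai and Verd\'u \cite{GWSV} proved that its mean square error
is smooth in the signal to noise ratio. They gave sufficient conditions for
analyticity and noted that it fails at zero for a binary variable. Zhang
\cite{Zhang} recently showed that analyticity at zero characterizes the
Gaussian, and that a complex zero $z_0$ of the moment generating function
produces factorial growth on the scale $z_0^2/2$. The bare fact that our series
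diverges can be deduced from his theorem and eq.~(\ref{scalar}) below. Our
Lemma~\ref{lem:b} rests on the same mechanism, and we prove it because we need
its precise form. Complex zeros play a similar role in zero-dimensional
disordered models \cite{AMR}, and the inversion of factorially divergent series
is studied in \cite{Bender,Borinsky}. To our knowledge the four theorems are new.
The sharp bound uses a feature of the binary channel that the scalar problem
lacks: there are two probabilities that can vanish, so Landau's theorem on
functions omitting two values applies.

Section~\ref{model} defines the model and recalls what is known about it. The
expansion is analysed in Section~\ref{expansion}, and the sharp bound is proved
in Section~\ref{bound}. Phase transitions are discussed in Section~\ref{phase},
and Section~\ref{conclusions} concludes. The longer proofs are in the
Appendices.

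\section{The model}
\label{model}

The input $\vec\xi\in\mathbb R^N$ is a centred Gaussian vector with covariance
$\mathbf C$. The $P$ rows of the coupling matrix $\mathbf J$ are independent
centred Gaussian vectors with covariance $\mathbf\Gamma$. Given the fields
$\vec h=\mathbf J\vec\xi$, the outputs $v_j=\pm1$ are independent, with
probabilities $f(v_jh_j)$. The transfer function $f:\mathbb R\to[0,1]$ is
continuous almost everywhere and symmetric, that is, $f(h)+f(-h)=1$.

We absorb the scale of the fields in $f$, so that
$\mathrm{Tr}\,\mathbf\Gamma\mathbf C=1$, and put $\G=N\mathbf\Gamma\mathbf C$. We
assume that the eigenvalue distribution of $\G$ converges and that its largest
eigenvalue has a finite limit. The limiting normalized trace is denoted by
$\tau$, and $\tau_n=\tau(\G^n)$. As in \cite{TKP} we define
\begin{equation}
k=\int y\,e^{-y^2/2}f(y)\,dy,\qquad\text{and we put}\quad a=\frac{2k^2}{\pi}.
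\end{equation}
\emph{Unless stated otherwise, we assume $k\neq0$.} This holds for every
nonconstant nondecreasing $f$. Below, $Z$ is a standard Gaussian variable with
density $\phi$, $[q^n]$ extracts a coefficient, and $C$ is a constant that may
change from line to line.

The effective transfer function is
\begin{equation}
g(w,q)=\int\big(2f(h)-1\big)\,
\frac{e^{-(h-w)^2/2(1-q)}}{\sqrt{2\pi(1-q)}}\,dh .
\end{equation}
It is holomorphic for $w\in\mathbb C$ and $|q|<1$, and odd in $w$. It satisfies
$g_q=-\frac12g_{ww}$ and $g_w(0,0)^2=a$, and $|g|<1$ for real arguments. With
$S$ the binary entropy in nats, we define $i_0=\ln2-\E\,S(f(Z))$ and
\begin{align}
\Psi(q)&=\ln2-\E\,S\Big(\frac{1+g(\sqrt qZ,q)}2\Big),\\
W(q)&=\frac12\sup_{s\ge0}\big\{\tau[\ln(1+s\G)]-s(1-q)\big\}.
\end{align}
The supremum is attained at the solution $s(q)$ of $1-q=\tau[\G/(1+s\G)]$, and
$W'=s/2$. Both $s$ and $W$ are analytic at every point of $[0,1)$, and both
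increase from $0$ to $\infty$ there.

The averaged MI per input unit converges to the RS expression of \cite{TKP},
\begin{equation}
i(\alpha)=\alpha\,i_0-\max_{0\le q<1}\big\{\alpha\Psi(q)-W(q)\big\}.
\label{RS}
\end{equation}
For $\G$ equal to the identity this is Theorem~1 of \cite{BKMMZ}. For general
$\G$ it is, in another parametrization, Theorem~2.2 and Remark~2.3 of
\cite{MLKZ}. Everything we prove is a statement about the function (\ref{RS}).

Applying It\^o's formula to $g$ along a Brownian path gives
\begin{equation}
B(q):=2\Psi'(q)=\E\,K(\sqrt qZ,q)>0,\qquad K=\frac{g_w^2}{1-g^2}.
\label{B}
\end{equation}
For real arguments $K\le1/(1-q)$, by the Cauchy--Schwarz inequality.

Finally, let $h$ be a standard Gaussian field, $v$ its output, and
$Y=\sqrt x\,h+Z$ with $x=q/(1-q)$. Then $\Psi(q)=I(v;Y)=I(h;Y)-I(h;Y|v)$, that is,
\begin{equation}
\Psi(q)=\tfrac12\ln(1+x)-I(X;\sqrt xX+Z),
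\label{scalar}
\end{equation}
where $X$ has density $2f\phi$. When all the moments of $X$ are finite, the last
term is infinitely differentiable for $x\ge0$ (\cite{GWSV}, eq.~(8) and
Proposition~7). Hence $\Psi\in C^\infty[0,1)$.

\section{The expansion at small $\alpha$}
\label{expansion}

\subsection{The coefficients}

For $\alpha>0$ every maximizer in eq.~(\ref{RS}) lies in $(0,1)$ and solves
$s(q)=\alpha B(q)$. We write this as
\begin{equation}
q=\alpha B(q)D(q),\qquad
D(q)=\frac q{s(q)}=\tau_2-\frac{\tau_3}{\tau_2}\,q+\dots
\label{SP}
\end{equation}
A maximizer has $W(q)\le\alpha\ln2$, so it tends to $0$ with $\alpha$. By the
inverse function theorem it is unique and smooth on some interval
$[0,\alpha_0]$. On that interval $i$ is $C^\infty$ and $i'=i_0-\Psi(q(\alpha))$.

Let $\sum c_n\alpha^n$ and $\sum b_nq^n$ be the Taylor series of $i$ and $B$ at
zero. Lagrange's inversion formula for formal series gives $c_1=i_0$ and
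\begin{equation}
c_{n+2}=-\frac{[q^n]\,B^{n+2}D^{n+1}}{2(n+1)(n+2)},\qquad n\ge0 .
\label{Lagrange}
\end{equation}
Inserting $g=g_1w+g_3(w^3-3qw)/6+\dots$ in eq.~(\ref{B}) we find $b_0=a$ and
$b_1=a^2$. Thus
\begin{equation}
c_2=-\frac{a^2\tau_2}4,\qquad c_3=\frac{a^3\tau_3}6-\frac{a^4\tau_2^2}4 .
\end{equation}
The closed formula of \cite{TKP} is
$\alpha i_0-a\alpha/2+\frac12\tau[\ln(1+a\alpha\G)]$. It is what eq.~(\ref{RS})
gives when $\Psi$ is replaced by its tangent $aq/2$, and it misses the last term
of $c_3$. This is the cubic discrepancy observed there.

In the excluded case $k=0$ we have $B=O(q^2)$. The maximizer is then $q=0$ for
small $\alpha$, and the series reduces to $\alpha i_0$.

\subsection{Large orders}

By Picard's theorem the nonconstant entire function $g(\cdot,0)$ takes one of
the values $\pm1$. Being odd, it takes both. We define
\begin{equation}
\rho=\min\{|w|:\ g(w,0)^2=1\},\qquad
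A=\frac{\rho^2}{2a\tau_2}=\frac{\pi\rho^2}{4k^2\tau_2}.
\label{A}
\end{equation}
Among the zeros of $1+g(\cdot,0)$ on the circle $|w|=\rho$, let $m$ be the highest
multiplicity. Let $\Zs$ be the set of those with multiplicity $m$, and $d$ their
number. Let $\eta\ge0$ be the largest root of the Hermite polynomial $\He_m$
(orthogonal for the weight $\phi$).

\begin{theorem}
\label{th:large}
If $k\ne0$, there are nonzero constants $C_\omega$ such that, as $n\to\infty$,
\begin{equation}
c_n=\frac{n!}{A^n}\;n^{-3-m/2}\,e^{\eta\sqrt{2n}}
\Big[\sum_{\omega\in\Zs}C_\omega\,(\rho/\omega)^{2n}+o(1)\Big].
\label{large}
\end{equation}
Among any $d$ consecutive values of $n$ there is one for which the modulus of
the sum exceeds a fixed positive constant. In particular
$\limsup\,(|c_n|/n!)^{1/n}=1/A$, and the radius of convergence is zero.
\end{theorem}

The proof is in Appendices~\ref{appB} and \ref{appc}. For the deterministic
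channel $g(w,0)=\mathrm{erf}(w/\sqrt2)$ and $k=1$. The tabulated zeros of the
complementary error function \cite{DLMF} give
$\omega/\sqrt2\approx1.3548\pm1.9915\,\im$. Hence $m=1$, $\eta=0$, $d=2$ and
$A\approx9.113/\tau_2$.

\subsection{The best accuracy}

Let $\Delta_n(\alpha)=|i(\alpha)-\sum_{j\le n}c_j\alpha^j|$. Since the terms
oscillate, one partial sum may hit $i(\alpha)$ by accident. We therefore measure
the accuracy maintained by $d+1$ consecutive ones,
\[
\Delta(\alpha)=\inf_{n\ge0}\ \max_{0\le j\le d}\Delta_{n+j}(\alpha).
\]

\begin{theorem}
\label{th:trunc}
If $k\ne0$, then $\Delta(\alpha)=\exp[-(A+o(1))/\alpha]$ as $\alpha\to0$.
\end{theorem}

This is proved in Appendix~\ref{apptrunc}. The constant $A$ thus measures how
useful the expansion can be.

\section{A sharp bound for all transfer functions}
\label{bound}

We now ask how large $A$ can be made by choosing $f$. It must be compared with
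the strength of the channel, because adding enough noise makes the outputs
nearly independent.

\begin{theorem}
\label{th:sharp}
For every symmetric transfer function with $k\ne0$ and every spectrum allowed in
Section~\ref{model},
\begin{equation}
\limsup_{n\to\infty}\Big(\frac{|c_n|}{n!}\Big)^{1/n}=\frac1A\;>\;
\frac{128\,\pi^2}{\Gamma(1/4)^8}\;k^4\tau_2 .
\label{sharp}
\end{equation}
For each spectrum the constant is the best possible, even among real analytic
transfer functions that increase from $0$ to $1$.
\end{theorem}

Numerically, the bound reads $Ak^4\tau_2<23.63\ldots$ By eq.~(\ref{A}),
$Ak^4\tau_2=\pi^2\rho^2a/8$. We must therefore show that
\begin{equation}
\rho\,|g_w(0,0)|<L:=\frac{\Gamma(1/4)^4}{4\pi^2},
\label{Landau}
\end{equation}
and that $L$ can be approached.

\subsection{The inequality}

We follow Carath\'eodory's proof of Landau's theorem. Let $\lambda$ be the
elliptic modular function, which is a universal covering of
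$\mathbb C\setminus\{0,1\}$ by the upper half plane \cite{Ahlfors}. Then
\begin{equation}
\Lambda(z)=2\lambda\Big(\im\,\frac{1-z}{1+z}\Big)-1
\end{equation}
is a universal covering of $\mathbb C\setminus\{\pm1\}$ by the unit disc. It is
odd, and it maps $(-1,1)$ increasingly onto itself. The classical identities
$\lambda'=\pi\im\,\lambda(1-\lambda)\vartheta_3^4$, $\lambda(\im)=1/2$ and
$\vartheta_3(\im)^4=\Gamma(1/4)^4/4\pi^3$ give $\Lambda'(0)=L$.

The function $g(\rho z,0)$ omits $\pm1$ in the unit disc and vanishes at $0$. So
it equals $\Lambda\circ\psi$, where $\psi$ maps the disc into itself and
$\psi(0)=0$. Schwarz's lemma gives $\rho|g_w(0,0)|\le L$. Equality would make
$\psi$ a rotation. That is impossible, since $\Lambda$ is unbounded in the disc
and $g(\cdot,0)$ is entire. This proves eq.~(\ref{Landau}).

\subsection{The extremal sigmoids}

We need a sigmoid that is close to $\Lambda$ in most of the disc, and remains so
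after Gaussian smoothing. For this we make it holomorphic and bounded in a whole
strip.

Fix $r<1$ and consider the compact subset
$\mathcal K=\{|z|\le r\}\cup\mathbb R\cup\{\infty\}$ of the Riemann sphere. Its
complement has two components, which contain $2\im$ and $-2\im$ respectively. As
$\Lambda'$ has no zeros, $\chi=\sqrt{\Lambda'}$ is holomorphic and even in the
disc. We have $\int_{-r}^r\chi^2=2\Lambda(r)<2$. Hence the restriction of $\chi$
to $|z|\le r$ extends continuously to $\mathcal K$ in such a way that on
$\mathbb R$ it is real, even and compactly supported, with
$\int_{\mathbb R}\chi^2=2$.

We use Mergelyan's theorem \cite{Gamelin} in the following form. If a compact
set has finitely many complementary components, every function continuous on it
and holomorphic in its interior is a uniform limit of rational functions, with
poles only at one prescribed point of each component. Let $\mathcal R$ be such an
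approximation to $(z^2+4)\chi$ on $\mathcal K$, with poles only at $\pm2\im$.
After symmetrizing we may take $\mathcal R$ real and even. Put
\begin{equation}
E(z)=c\int_0^z\Big(\frac{\mathcal R(\zeta)}{\zeta^2+4}\Big)^2d\zeta ,
\end{equation}
with $c$ chosen so that $E(+\infty)=1$. This function is odd and increasing on
$\mathbb R$. It is holomorphic, bounded and Lipschitz in the strip
$|\mathrm{Im}\,z|\le1$. As the approximation improves, $c\to1$ and
$E\to\Lambda$ uniformly on $|z|\le r$. We fix $\mathcal R$ so that $E$ omits
$\pm1$ on that closed disc and $E'(0)>rL$.

Now take the sigmoid $f_T(h)=\frac12[1+E(h/T)]$ at temperature $T$. Its
effective transfer function satisfies
\[
g(Tz,0)=\E\,E(z+Z/T)
\]
for real $z$, and hence in the strip. The right hand side tends uniformly to $E$
as $T\to\infty$. For large $T$ we thus have $\rho>rT$ and $Tg_w(0,0)>rL$, so that
$\rho\,g_w(0,0)>r^2L$. Letting $r\to1$ completes the proof of
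Theorem~\ref{th:sharp}. \qed

\section{Discussion of the phase transitions}
\label{phase}

We turn to $\alpha>0$. An elementary mean field argument excludes the kind of
transition proposed in \cite{TKP}.

\begin{proposition}
Let $k\ne0$. At each $\alpha_c>0$ one of the following holds:
\begin{enumerate}
\item $i'$ has a jump at $\alpha_c$;
\item $|i'(\alpha\pm)-i'(\alpha_c)|\ge c\,|\alpha-\alpha_c|^{1/3}$ near
$\alpha_c$, for some $c>0$;
\item $i$ is $C^\infty$ near $\alpha_c$.
\end{enumerate}
In particular there is no transition of finite order three or higher.
\end{proposition}

\begin{proof}
Put $F=s/B$. The function maximized in eq.~(\ref{RS}) has derivative
$B(q)[\alpha-F(q)]/2$. The one-sided derivatives of $i$ equal $i_0-\Psi(q)$ at
the extreme maximizers, and $\Psi'>0$. So several maximizers at $\alpha_c$ give
the first case.

If there is only one maximizer $q_c$, the maximizers tend to it as
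$\alpha\to\alpha_c$. When $F'(q_c)\ne0$ the inverse function theorem gives the
third case. When $F'(q_c)=0$ we must also have $F''(q_c)=0$, because otherwise
$\alpha_c-F$ would not change sign at $q_c$. Then
$|\alpha-\alpha_c|\le C|q-q_c|^3$ for every maximizer $q$ at $\alpha$, which is
the second case.
\end{proof}

Singularities of infinite order are still possible, and in fact they can occur
everywhere. Let $\mathcal S$ be the set of nondecreasing symmetric transfer
functions, with the distance $\E|f_1(Z)-f_2(Z)|$. By Helly's theorem it is a
compact metric space.

\begin{theorem}
\label{th:nowhere}
There is a dense $G_\delta$ set of $f\in\mathcal S$ with the following property.
For every spectrum allowed in Section~\ref{model}, $i$ is $C^\infty$ on some
interval $[0,\alpha_0]$, but it is not real analytic at any $\alpha>0$.
\end{theorem}

The proof is in Appendix~\ref{appnowhere}. We add two very small and distant
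steps to each tail of $f$. They act only on rare fields, but they create a
branch point as close to the real axis as we wish. This is reminiscent of
Griffiths singularities \cite{Griffiths}.

\section{Conclusions}
\label{conclusions}

For a symmetric binary channel with $k\ne0$ and a bounded spectrum, the
expansion of the MI in the load is only asymptotic. Its rate of divergence and
its best accuracy are fixed by the nearest complex field at which a smoothed
output probability vanishes. No choice of the transfer function can move that
point beyond the Landau radius, eq.~(\ref{Landau}), and sigmoids modelled on the
modular function come arbitrarily close to it.

Resummation cannot repair the method in general. For the channels of
Theorem~\ref{th:nowhere}, no procedure whose result is an analytic function of
$\alpha$, such as Borel's, reproduces the MI on any interval.

We leave two questions open. Our extremal sigmoids have $k\to0$, and we do not
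know the best constant in eq.~(\ref{sharp}) for a prescribed $k$. We have also
not studied Borel summability for particular transfer functions, such as the
hyperbolic tangent.

\appendix

\section{The coefficients of $B$}
\label{appB}

We put $R=\rho^2/2=a\tau_2A$ and $B_n(q)=\sum_{j<n}b_jq^j$.

\begin{lemma}
\label{lem:rem}
For each $R'<R$ there is a constant $C$ such that, for all $n\ge2$,
\begin{align}
|B(q)-B_n(q)|&\le C\,n!\,(q/R')^n &&\text{for }0\le q\le1/2,\label{rem}\\
|B_n(q)-a-a^2q|&\le C\,n^{-2} &&\text{for complex }|q|\le eR'/n.\label{disc}
\end{align}
\end{lemma}

\begin{proof}
Choose $\rho'<\rho$ with $\rho'^2/2>R'$. For some $\delta>0$, $K$ is holomorphic
and bounded on $|w|\le\rho'$, $|q|\le\delta^2$. For real $z$ write
$K(tz,t^2)=\sum_jp_j(z)t^{2j}$. This function of $t$ is bounded, uniformly in
$z$, on the disc of radius $r(z)=\min(\delta,\rho'/|z|)$. Hence
\begin{equation}
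|p_j(z)|\le C\,r(z)^{-2j}.
\label{pj}
\end{equation}
For real $t$ with $t^2\le1/2$, the remainder after $n$ terms is at most
$C(n+1)(t/r(z))^{2n}$. If $|t|\le r(z)$ this follows from the maximum principle.
Otherwise it follows from eq.~(\ref{pj}) and $K\le2$. Moreover,
\[
\E\,r(Z)^{-2n}\le\delta^{-2n}+n!\,(2/\rho'^2)^n .
\]
Averaging over $z$ we obtain $b_j=\E\,p_j(Z)$ and eq.~(\ref{rem}).

We also obtain $|b_j|\le Cj!/R''^j$ with $R''=\rho'^2/2$. Since
$j!\le e\sqrt j\,(j/e)^j$, for $2\le j<n$ and $|q|\le eR'/n$ we have
\[
|b_jq^j|\le C\sqrt j\,(j/n)^2(R'/R'')^j .
\]
The sum over $j$ gives eq.~(\ref{disc}).
\end{proof}

\begin{lemma}
\label{lem:b}
Let $\mu_n=n!\,R^{-n}n^{-m/2}e^{\eta\sqrt{2n}}$. There are constants
$\kappa_\omega\ne0$ such that
\[
b_n=\mu_n\Big[\sum_{\omega\in\Zs}\kappa_\omega(\rho/\omega)^{2n}+o(1)\Big].
\]
\end{lemma}

\begin{proof}
We have $b_n=2\int_0^\infty p_n\phi\,dz$. With $\epsilon=1/z$,
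\[
p_n(z)=z^{2n}\,[w^{2n}]\,K(w,\epsilon^2w^2).
\]
Choose $\rho_1>\rho$ so that $1-g(\cdot,0)^2$ has no zeros with
$\rho<|w|\le\rho_1$. For small $\epsilon$, the poles of the even function
$K(w,\epsilon^2w^2)$ in $|w|\le\rho_1$ lie near the points $\pm\omega$, where
$\omega$ runs over all the zeros of $1+g(\cdot,0)$ of modulus $\rho$.

Suppose that $1+g(\omega+y,0)=\gamma y^l+\dots$ with $\gamma\ne0$. Give weight
one to $y$ and weight two to $q$. Since $g_q=-g_{ww}/2$, the part of lowest
weight in the Taylor series of $1+g(\omega+y,q)$ is the polynomial
$\gamma q^{l/2}\He_l(y/\sqrt q)$. Hence, for $w=\omega(1+\epsilon u)$,
\[
1+g(w,\epsilon^2w^2)=\gamma(\omega\epsilon)^l\,[\He_l(u)+O(\epsilon)],
\]
where the bracket is holomorphic in $(\epsilon,u)$. The roots $u_1,\dots,u_l$ of
$\He_l$ are real and simple. The implicit function theorem gives $l$ simple
zeros $w_j(\epsilon)$, with
\[
\ln(w_j/\omega)=u_j\epsilon+\beta_j\epsilon^2+O(\epsilon^3)
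\]
for some constants $\beta_j$. By Rouch\'e's theorem there are no others near
$\omega$. At $w_j$, both $g_w$ and the total derivative of $g(w,\epsilon^2w^2)$
are of the form $\gamma(\omega\epsilon)^{l-1}[\He_l'(u_j)+O(\epsilon)]$. The
residue of $K$ is one half of an expression of the same form. The pole at $-w_j$
contributes equally to an even coefficient. So for large $z$, uniformly in $n$,
\begin{multline}
p_n(z)=-\sum_{\omega,j}\gamma\,\omega^{l-2}\He_l'(u_j)\,z^{1-l}
\Big(\frac z\omega\Big)^{2n}\big[1+O(z^{-1})\big]\\
\times\exp\Big\{-2n\Big(\frac{u_j}z+\frac{\beta_j}{z^2}+O(z^{-3})\Big)\Big\}
+O\big((z/\rho_1)^{2n}\big).
\end{multline}

The integral of the last term is exponentially smaller than $\mu_n$. So is the
contribution of $z\le\sqrt n/2$, by eq.~(\ref{pj}) with $\rho'^2>\rho^2/2$. In
the remaining range put $z=\sqrt{2n}+y$. The probability density
$2z^{2n}\phi(z)/(2n-1)!!$ is at most $Ce^{-y^2/2}$, and it tends to
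$e^{-y^2}/\sqrt\pi$. Also $2n/z^2\le8$ and $|2n/z-\sqrt{2n}|\le3|y|$, while
$2n/z-\sqrt{2n}\to-y$. By dominated convergence, the term $(\omega,j)$
contributes to $b_n$
\[
-\gamma\,\omega^{l-2}\He_l'(u_j)\,e^{u_j^2/4-\beta_j}\,
(2n)^{(1-l)/2}e^{-u_j\sqrt{2n}}\,\frac{(2n-1)!!}{\omega^{2n}}\,[1+o(1)].
\]
The roots of $\He_l$ are symmetric, and the largest one increases strictly with
$l$. The dominant terms are therefore those with $l=m$ and $u_j=-\eta$, one for
each $\omega\in\Zs$. The lemma follows from
$(2n-1)!!\sim2^nn!/\sqrt{\pi n}$.
\end{proof}

\section{Proof of Theorem \ref{th:large}}
\label{appc}

We separate the terms of eq.~(\ref{Lagrange}) that contain one coefficient of
high order, as is usual for such series \cite{Bender,Borinsky}. Let
$n'=\lfloor n/2\rfloor+1$ and
\[
U(q)=\Big(\frac{B_{n'}(q)D(q)}{a\tau_2}\Big)^{n+1}=\sum_lU_lq^l .
\]
The square of the formal series $B-B_{n'}$ has order greater than $n$. Therefore
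\begin{equation}
\frac{[q^n]B^{n+2}D^{n+1}}{(a\tau_2)^{n+1}}
=[q^n]\,B_{n'}U+(n+2)\sum_{l\le n-n'}b_{n-l}\,U_l .
\label{split}
\end{equation}
For $R'=0.8R$ and large $n$ we have $eR'/n'>4R/n$. Then eq.~(\ref{disc}) shows
that, uniformly on $|x|\le4R$,
\[
U(x/n)\to e^{\theta x},\qquad\theta=a-\tau_3/\tau_2^2 .
\]
By Cauchy's formula $|U_l|\le C(n/4R)^l$, and $U_l/n^l\to\theta^l/l!$ for fixed
$l$. In the same way the first term on the right of eq.~(\ref{split}) is
$O((n/4R)^n)$. This is $o(\mu_n)$, because $4>e$.

For $l<n/2$, Lemma~\ref{lem:b} gives $|b_{n-l}|\le C\mu_n(2R/n)^l$. The $l$-th
term of the sum is thus at most $C\mu_n2^{-l}$. For fixed $l$ we have
$\mu_{n-l}/\mu_n\sim(R/n)^l$. By dominated convergence the sum equals
\[
\mu_n\Big[\sum_{\omega\in\Zs}\kappa_\omega\,e^{\theta\omega^2/2}
(\rho/\omega)^{2n}+o(1)\Big].
\]
Substituting in eq.~(\ref{Lagrange}) we obtain eq.~(\ref{large}), with
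\[
C_\omega=-\frac{\omega^4}{8a\tau_2}\,\kappa_\omega\,e^{\theta\omega^2/2}\ne0 .
\]

If $g(\omega,0)=-1$ then $g(-\omega,0)=1$, so $\Zs$ contains no opposite pair.
The $d$ numbers $(\rho/\omega)^2$ are therefore distinct and of modulus one. Any
$d$ consecutive values of the sum in eq.~(\ref{large}) are obtained by applying a
fixed invertible Vandermonde matrix to the vector
$(C_\omega(\rho/\omega)^{2n})_\omega$. The norm of this vector does not depend on
$n$, which proves the remaining assertions. \qed

\section{Proof of Theorem \ref{th:trunc}}
\label{apptrunc}

\emph{Lower bound.} Fix $A_2>A$. By Theorem~\ref{th:large}, for $n\ge n_0$ there
is an $l\in\{n+1,\dots,n+d\}$ with $|c_l|\ge l!/A_2^l$. Then
\[
\Delta_{l-1}(\alpha)+\Delta_l(\alpha)\ge l!\,(\alpha/A_2)^l\ge e^{-A_2/\alpha}.
\]
For each of the finitely many $n<n_0$, $\Delta_n(\alpha)$ is asymptotic to a
nonzero multiple of a power of $\alpha$. Hence
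$\Delta(\alpha)\ge\frac12e^{-A_2/\alpha}$ for small $\alpha$.

\emph{Upper bound.} Fix $A_1<A$ and $R'$ with $a\tau_2A_1<R'<R$. Let $n$ be
large, and let $\alpha$ be complex with $|\alpha|\le eA_1/n$. By
eq.~(\ref{disc}) and Rouch\'e's theorem, the equation $q=\alpha B_n(q)D(q)$ has
exactly one root $q_n(\alpha)$ in $|q|<eR'/n$. This root is holomorphic in
$\alpha$. Put $\Psi_n(q)=\frac12\int_0^qB_n$ and
\[
\tilde\imath_n(\alpha)=\alpha i_0-\alpha\Psi_n(q_n)+W(q_n).
\]
This function is bounded on the disc, uniformly in $n$. Eq.~(\ref{Lagrange})
applies to it with $B_n$ in place of $B$, so its Taylor coefficients up to order
$n$ are the $c_j$. Cauchy's estimates give
\[
\Big|\tilde\imath_n(\alpha)-\sum_{j\le n}c_j\alpha^j\Big|\le Ce^{-n}
\qquad\text{for }0<\alpha\le A_1/n .
\]

For these $\alpha$ the function $\alpha B_n-s$ is positive at $0$ and negative at
$R'/n$. So $q_n$ maximizes $\alpha\Psi_n-W$ on $[0,R'/n]$. The true maximizer,
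$a\tau_2\alpha(1+o(1))$, lies in the same interval. By eq.~(\ref{rem}),
\[
|i(\alpha)-\tilde\imath_n(\alpha)|\le\alpha\max_{[0,R'/n]}|\Psi-\Psi_n|
\le C\,n!\,n^{-n-2}\le Ce^{-n}.
\]
Thus $\Delta_n(\alpha)\le Ce^{-n}$ for all large $n\le A_1/\alpha$. Taking the
last $d+1$ such values of $n$ gives $\Delta(\alpha)\le Ce^{-A_1/\alpha}$. \qed

\section{Proof of Theorem \ref{th:nowhere}}
\label{appnowhere}

We use the variable $t=1/(1-q)>1$.

\begin{lemma}
\label{lem:pinch}
Let $0<\delta<t_0-1$. The functions $f\in\mathcal S$ for which $B$ has no
holomorphic extension to $|t-t_0|<\delta$ are dense in $\mathcal S$.
\end{lemma}

\begin{proof}
\emph{Staircases.} Consider a staircase going from $0$ to $1$, with jumps
$\pi_b$ at a finite symmetric set of points $b$. Define
\[
\Theta_b(y,t)=\int_{-\infty}^be^{hy-th^2/2}dh,\qquad \cM=\sum_b\pi_b\Theta_b .
\]
By symmetry $B=\E[g_w^2/(1-g)]$. We have
$1-g=\sqrt{2t/\pi}\,e^{-tw^2/2}\cM(tw,t)$, and the substitution $y=tw$ gives
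\begin{equation}
\pi\sqrt{t-1}\;B=\int_{\mathbb R}\frac{(y\cM-t\cM_y)^2}{\cM}\,
e^{-y^2/2(t-1)}\,dy .
\label{T}
\end{equation}
Here $y\cM-t\cM_y=\sum_b\pi_be^{by-tb^2/2}$. Uniformly for $t$ near $t_0$ and
$|\mathrm{Im}\,y|\le1$,
\begin{equation}
\Theta_b=\begin{cases}
y^{-1}e^{by-tb^2/2}\,[1+O(1/y)], & \mathrm{Re}\,y\to+\infty,\\[2pt]
\sqrt{2\pi/t}\;e^{y^2/2t}\,[1+o(1)], & \mathrm{Re}\,y\to-\infty.
\end{cases}
\label{Theta}
\end{equation}

Staircases with more than one jump are dense in $\mathcal S$. Fix one of them,
$f_0$, and call its function $\cM_0$. Let its last jump be at $h_0>0$, with size
$\epsilon_0$. We may decrease $\delta$, as this only strengthens the claim. Since
$\cM_0>0$ for real arguments, eq.~(\ref{Theta}) then allows us to assume that
$\cM_0$ has no zeros in
\[
\Sigma=\{|\mathrm{Im}\,y|\le\delta,\ |t-t_0|\le\delta\}.
\]

\emph{The perturbation.} Let $h_1=h_0+\ell$ and $h_2=h_0+2\ell$. For a large real
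$y_0$, choose $\epsilon_1$ and $\epsilon_2$ so that the numbers
$\epsilon_je^{h_jy_0-t_0h_j^2/2}$, $j=0,1,2$, are in the proportion $1:2:1$. Take
\[
\cM=\cM_0+\sum_{j=1,2}\epsilon_j(\Theta_{h_j}+\Theta_{-h_j}).
\]
Up to a constant factor, which does not affect analyticity, this is the function
of a staircase $f\in\mathcal S$. For fixed $\ell$ we have $f\to f_0$ as
$y_0\to\infty$.

We introduce coordinates $(Y,\sigma)$ by
\[
t=t_0+2\sigma/\ell^2,\qquad y=y_0+h_1(t-t_0)+Y/\ell .
\]
Fix $\ell$ so large that the set $|\sigma|\le4$, $|\mathrm{Im}\,Y|\le2$ lies in
the interior of $\Sigma$. For large $\mathrm{Re}\,y$, eq.~(\ref{Theta}) gives
$\cM=2\epsilon_0\,y^{-1}e^{h_0y-th_0^2/2+Y}\,\cN$, where
\begin{equation}
\cN=\tfrac12e^{-Y}[1+O(1/y)]+e^\sigma[1+O(1/y)]+\tfrac12e^{Y}[1+O(1/y)].
\label{N}
\end{equation}
The implied constants do not depend on $y_0$. So $\cN\to\cosh Y+e^\sigma$ locally
uniformly as $y_0\to\infty$.

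\emph{The tails.} For real $\sigma$, eq.~(\ref{T}) is an integral over real $Y$.
Consider real $|Y|\ge10$ and complex $|\sigma|\le4$. If $\mathrm{Re}\,y$ exceeds
a large fixed $y_1$, one of the outer terms in eq.~(\ref{N}) dominates the other
two. If $\mathrm{Re}\,y\le y_1$, the ratios $\Theta_b/\cM_0$ are bounded, and so
$\cM/\cM_0\to1$ uniformly as $y_0\to\infty$. Hence, for large $y_0$, $\cM$ has no
zeros in this range and the integrand has a Gaussian bound. The part $|Y|\ge10$
of the integral is therefore holomorphic in $|\sigma|<4$.

Suppose now that $B$ is holomorphic in $|t-t_0|<\delta$. Then the part
$|Y|\le10$, which we call $V(\sigma)$, also extends holomorphically from real
$\sigma$ to $|\sigma|<4$.

\emph{The pinch.} At $\sigma=\im\pi$ the function $\cosh Y+e^\sigma$ has a double
zero at $Y=0$. Take a small closed disc $\Omega$ centred at $\im\pi$, and an
interior point $\sigma_1=\im\varphi_1$ of it with $\varphi_1<\pi$. Then
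$\cosh Y+e^\sigma$ has the following properties:
\begin{enumerate}
\item For $\sigma$ on the segment $[0,\sigma_1]$ it has no zeros in $[-10,10]$.
\item For $\sigma\in\Omega$ it has exactly two zeros $Y_\pm$ in $|Y|<1$. It has
none on $|Y|=1$, and none at real $Y$ with $1\le|Y|\le10$.
\item At $\sigma_1$ the zero $Y_+$ lies above the real axis and $Y_-$ below it.
\item The holomorphic function $(Y_+-Y_-)^2$ has exactly one zero $\sigma_*$ in
$\Omega$, and this zero is simple and interior.
\end{enumerate}
The last property holds because $(Y_+-Y_-)^2=8(\sigma-\im\pi)+\dots$ By uniform
convergence and Rouch\'e's theorem, $\cN$ has the same four properties for large
$y_0$. From now on $Y_\pm$ and $\sigma_*$ refer to $\cN$.

By the first property, $V$ is still given by its integral near $\sigma_1$.
Replace the piece $[-1,1]$ of the contour by the upper unit semicircle. By the
second property the new integral is holomorphic in $\Omega$. By the third, near
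$\sigma_1$ it differs from $V$ by $2\pi\im$ times the residue at $Y_+$. This
residue must therefore extend holomorphically to $\Omega$.

By eq.~(\ref{T}), the residue is $\cN_Y(Y_+,\sigma)$ times a holomorphic function
of $(Y_+,\sigma)$ without zeros. Factoring $(Y-Y_+)(Y-Y_-)$ out of $\cN$, it is
$Y_+-Y_-$ times another such function. Continue it along a path towards
$\sigma_*$. By the fourth property its modulus is comparable to
$|\sigma-\sigma_*|^{1/2}$. No function holomorphic at $\sigma_*$ behaves in this
way, and the contradiction proves the lemma.
\end{proof}

For rational $t_0,\delta$ as in the lemma and an integer $n$, consider the set of
$f\in\mathcal S$ for which $\Psi(1-1/t)$ extends holomorphically to
$|t-t_0|<\delta$ with modulus at most $n$. This set is closed, by Montel's
theorem and the continuity of $\Psi(q)$ in $f$. By Lemma~\ref{lem:pinch} it has
empty interior. By Baire's theorem the complement of the union of all these sets
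is a dense $G_\delta$. For $f$ in this complement, $\Psi$ is analytic at no point
of $(0,1)$. Such an $f$ is not constant, so $k\ne0$, and $i$ is smooth near
$\alpha=0$ by Section~\ref{expansion}.

Suppose that $i$ were analytic on an interval. There the maximizer $q(\alpha)$
is unique, and
\[
\Psi(q(\alpha))=i_0-i'(\alpha),\qquad W(q(\alpha))=i(\alpha)-\alpha\,i'(\alpha).
\]
Since $W$ is analytic and $W'>0$, the second equation shows that $q(\alpha)$ is
analytic. By eq.~(\ref{SP}) it is not constant, so it has an analytic inverse
near some point. The first equation then makes $\Psi$ analytic on an interval,
which is a contradiction. \qed

\end{document}
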